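# Between Realizable and Noisy Regression: The Exchange Rate of Label Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the way labels are observed affects the statistical complexity of real-valued regression. With exact labels, learnability is characterized by the scaled one-inclusion graph dimension. With sufficiently smooth noise, it is characterized by the fat-shattering dimension. We give a theory that compares general noise models and contains these two as its extreme cases.

To any two label channels $K$ and $L$ we attach an *exchange rate* $\Lambda(N)$, a ratio of mutual informations involving a single label. We assume only that both channels allow nearly unbiased estimation of the label. We prove that, at fixed accuracy and in the worst case over countable hypothesis classes, $N$ examples seen through $L$ are worth $\Theta(N/\Lambda(N))$ examples seen through $K$. No logarithmic factor is lost. Moreover, every such class learnable through $K$ is learnable through $L$ if and only if $\Lambda(N)=o(N)$.

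For additive noise we obtain a trichotomy, in both PAC and online learning. The (sequential) fat-shattering dimension characterizes learnability exactly when the noise is absolutely continuous. Learnability coincides with noiseless learnability exactly when the noise has an atom. Every other noise law lies strictly in between. Finally, for every class, smooth noise of size $\sigma$ has the same PAC sample complexity as rounding at scale $\sigma$, up to constants independent of $\sigma$.

## 1 Introduction

Real-valued regression has two theories of learnability. Bartlett, Long and Williamson [BLW96] proved that, under additive noise with a sufficiently regular density, a class is learnable if and only if its fat-shattering dimension is finite at every scale. They also showed that this fails for exact labels, because the low-order digits of a label can spell out the target function. The **realizable** (noiseless) case was studied by Simon [Sim97] and characterized by Attias, Hanneke, Kalavasis, Karbasi and Velegkas [AHKKV23] through the scaled one-inclusion graph (OIG) dimension. That paper ends by asking for a better understanding of the gap between the two dimensions.

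The two theories have the same classes and the same goal. They differ only in what the learner sees of a label. Labels can also be rounded, contaminated or perturbed multiplicatively, and each such model has its own family of learnable classes. This leads to the following question:

> *How does the way labels are observed determine which classes can be learned, and from how many examples?*

Throughout, a class is a nonempty set $\mathcal H\subseteq[0,1]^{\mathcal X}$. To avoid measurability issues, the instance space $\mathcal X$ is countable and learners are Borel. We use the **squared loss**. Since labels are bounded, the absolute loss gives the same learnable classes.

**PAC Regression Through a Channel.** A *channel* $K$ is a Markov kernel $y\mapsto K_y$ from $[0,1]$ to a standard Borel space $\mathcal Z$.

**Definition 1 (PAC Regression Through $K$).** For a target $h\in\mathcal H$ and a distribution $\mathcal D$ on $\mathcal X$, a sample $S$ consists of $n$ independent pairs $(x_i,z_i)$ with $x_i\sim\mathcal D$ and $z_i\sim K_{h(x_i)}$. The minimax risk and the sample complexity are
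$$\mathcal R_K(\mathcal H;n)=\inf_A\ \sup_{h,\mathcal D}\ \mathbb E_{S,\,x\sim\mathcal D}\big(A(S;x)-h(x)\big)^2,\qquad \mathcal M_K(\mathcal H;\varepsilon)=\min\{n\ge1:\mathcal R_K(\mathcal H;n)\le\varepsilon\}.$$
The class is *learnable through $K$* if $\mathcal R_K(\mathcal H;n)\to0$.

The identity channel $\mathrm{Id}$ gives realizable regression. The channel $\mathrm{Ber}$, which outputs a bit with mean $y$, gives the probabilistic concepts of [KS94]. For a probability measure $\nu$ on $\mathbb R$, the channel $\mathrm{Add}_\nu$ outputs $y+\xi$ with $\xi\sim\nu$.

**Question 1.** *When is every class learnable through $K$ also learnable through $L$? How much can the sample complexity grow?*

Our main result, Theorem 2, answers both parts with a formula that involves one use of each channel and no hypothesis class. Table 1 shows the resulting landscape for additive noise.

| Noise law $\nu$ | Classes learnable through $\mathrm{Add}_\nu$ |
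|---|---|
| has an atom | exactly those learnable without noise |
| absolutely continuous | exactly those of finite fat-shattering dimension |
| any other law | strictly between these two families |

*Table 1. The last row contains continuum many pairwise incomparable families.*

**Online Regression Through a Channel.** Exact labels help in sequential prediction as well [AHKKV23].

**Definition 2 (Online Regression Through $K$).** An adversary fixes $h\in\mathcal H$ and $x_1,\dots,x_T$. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and receives $z_t\sim K_{h(x_t)}$. The class is *online learnable through $K$* if the minimax value of $\mathbb E\sum_t(\hat y_t-h(x_t))^2$ is $o(T)$.

**Question 2.** *Which noise laws preserve realizable online learnability? Which make the sequential fat-shattering dimension necessary?*

We show that the dividing lines are those of Table 1.

### 1.1 Related Work

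The closest works are [BLW96] and [AHKKV23]. The necessity of finite fat-shattering dimension is proved in [BLW96] for noise densities of bounded variation, by simulating noisy labels from finely quantized ones. We find the exact condition on the noise, and we show that the link with quantization holds in both directions. Probabilistic concepts and agnostic regression were characterized in [KS94, ABCH97]. Recent work sharpens the fat-shattering theory [AMMSW26, AHMW26] and the noiseless theory [HLZ26, DMM26]. Information-theoretic bounds for corrupted labels appear in [GH98, vRW18], and the latter also uses unbiased reconstruction, as we do. We know of no earlier necessary and sufficient condition for one noise model to preserve the learnable classes of another.

The comparison of channels goes back to Blackwell [Bla53]. Our exchange rate relaxes the *less noisy* order of Körner and Marton [KM77]. The telescoping argument in Appendix B is the standard one for this order and for wiretap channels [CK78]. Polyanskiy and Wu [PW18] combine it with erasures to study reconstruction on graphs. Bounding Bayesian prediction error by a chain rule follows [HKS94].

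Our hard classes combine randomized encoding [Wyn75] with the Cantor classes used in [DS14, AHKKV23]. Listing candidates and then validating them is a familiar device; see [HKLM22].

## 2 PAC Learnability Through a Label Channel

We need one mild assumption on a channel, which says that it does not systematically distort the label.

**Definition 3 (Regular Channel).** For $B\ge1$ and $0<\eta\le1$, a *$(B,\eta)$-estimator* for $K$ is a Borel map $g:\mathcal Z\to[-B,B]$ with $|\int g\,dK_y-y|\le\eta$ for all $y$. A channel is *regular* if for every $\eta$ it has such an estimator for some $B$.

The channels $\mathrm{Id}$ and $\mathrm{Ber}$ are regular. So is every additive channel, with no moment assumption (Lemma 1).

### 2.1 The Exchange Rate

Information is measured in bits. An *$N$-bit source* is a pair of random variables $(U,Y)$ in which $U$ takes at most $2^N$ values and $Y\in[0,1]$. It is *simple* if $Y$ takes finitely many values. We write $Z_K$ for the output of $K$ on input $Y$.

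**Definition 4 (Exchange Rate).** The *ratio* of a source and the *exchange rate* of the pair $(K,L)$ are
$$\lambda(U,Y)=\frac{1+I(U;Z_K)}{1+I(U;Z_L)},\qquad \Lambda_{K,L}(N)=\sup_{\text{simple $N$-bit sources}}\lambda(U,Y).$$

One should think of $U$ as a message hidden in one label. The exchange rate is nondecreasing in $N$, lies in $[1,N+1]$, and satisfies $\Lambda_{K,M}\le\Lambda_{K,L}\Lambda_{L,M}$.

### 2.2 Transfer Between Channels

**Informal Theorem 1 (see Theorem 1).** *Any risk attainable with $m$ examples through $K$ is attainable, up to a small additive error, with $2N$ examples through $L$, once $N\gg m\Lambda_{K,L}(N)$.*

**Proof Sketch.** A bound on $\Lambda$ does not provide a simulation of $K$ from $L$, so we cannot simply run the given learner. Comparing information about the target does not work either, since one label may carry arbitrarily much of it.

Instead, we fix a prior and toss $N$ slightly biased coins, whose biases are the values of the target at fresh points. The learner for $K$ predicts these coins well. If we keep each output of $K$ with probability $1/\Lambda$, then replacing it by an output of $L$ loses at most one bit about the coins. So the coins can also be predicted from $L$, one after another. Finally, the earlier coins can be generated from further examples seen through $L$.

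### 2.3 Optimality of the Exchange Rate

**Informal Theorem 2 (see Theorem 2).** *Among countable classes that need more than $2N$ examples through $L$, the least sample complexity through $K$ is $\Theta(N/\Lambda_{K,L}(N))$. Learnability through $K$ implies learnability through $L$ if and only if $\Lambda_{K,L}(N)=o(N)$.*

**Proof Sketch.** We must turn a source with a large ratio into a class. The difficulty is that mutual information is an average, whereas a PAC learner must handle distributions concentrated on the least informative labels. We first condition the source so that *every* label it produces is informative through $K$, losing only a constant in the ratio.

A hypothesis is then a binary pattern whose active points carry a random encoding of the pattern. Through $K$, any sufficiently large set of active points yields a short list that is likely to contain the pattern. If the sample has few distinct active points, memorizing them is enough. Through $L$, the sample reveals at most half of the pattern's entropy.

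### 2.4 Fat-Shattering Dimension and Additive Noise

Let $C_K(N)$ be the supremum of $I(U;Z_K)$ over simple $N$-bit sources.

**Informal Theorem 3 (see Theorems 3–5).** *The fat-shattering dimension characterizes learnability through $K$ if and only if $C_K(N)=o(N)$. For additive noise, Table 1 holds.*

Intermediate behavior also occurs for very ordinary channels.

**Example 1 (Multiplicative Noise).** Let $K$ output $y\zeta$, with $\zeta$ uniform on $[1/2,3/2]$. This channel is regular. The labels $4^{-j}$ have disjoint output ranges, so $C_K(N)=N$. Hence some class of infinite fat-shattering dimension is learnable through $K$.

For labels in $[1/2,1]$, however, the output densities are bounded and supported on a fixed interval. Such labels convey $O(1)$ bits, so $\Lambda_{\mathrm{Id},K}(N)=\Omega(N)$. Hence some class learnable from exact labels is not learnable through $K$.

### 2.5 One-Inclusion Graph Dimension and Small Noise

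Let $\mathcal H_\sigma=\{\sigma\lfloor h/\sigma\rfloor:h\in\mathcal H\}$ be the class rounded at scale $\sigma$.

**Informal Theorem 4 (see Theorem 6).** *For every class $\mathcal H$, the sample complexity under Gaussian, Laplace or uniform noise of size $\sigma$ matches the noiseless sample complexity of $\mathcal H_\sigma$, up to constants independent of $\sigma$ and $\mathcal H$.*

By [AHKKV23, Theorem 2], the latter is determined by the OIG dimensions of $\mathcal H_\sigma$, up to logarithms and changes of scale. So the OIG dimension also governs noisy regression, class by class and uniformly in the noise level.

## 3 Online Learnability Through a Label Channel

For exact labels, the optimal loss over $T$ rounds is characterized by the depth-$T$ online dimension of [AHKKV23]. For adversarial labels, learnability is characterized by the sequential fat-shattering dimension [RST10].

**Informal Theorem 5 (see Theorem 7).** *Additive noise preserves realizable online learnability if and only if it has an atom. The sequential fat-shattering dimension characterizes online learnability if and only if the noise is absolutely continuous.*

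**Proof Sketch.** The positive results aggregate polynomially many experts. This also learns the separating classes of Section 2.3 online, which gives the separations. For absolutely continuous noise, the adversary presents a few random levels of a very deep shattered tree. The labels seen so far then carry almost no information about the next chosen level.

## 4 Conclusion

The worst-case cost of changing the label channel is determined by a quantity involving one label. In particular, whenever one channel learns a countable class that another cannot, there is a separating example that hides messages in labels, in the spirit of [BLW96].

Two questions remain. Our constants depend on the accuracy, and we have not determined the optimal dependence. In online learning we prove that $\Lambda_{K,L}(N)=o(N)$ is necessary for learnability to transfer between general channels, but we do not characterize when it transfers.

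## A Notation and Definitions

Logarithms are in base 2, $H$ denotes entropy, and $\|f\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}f(x)^2$. Predictions lie in $[0,1]$. By Jensen's inequality, randomization does not help a learner. We use the following form of **Fano's inequality**: if a bit has conditional entropy at least $1/2$ given some data, every guess from the data errs with probability more than $0.11$.

Points $x_1,\dots,x_d$ are *$\gamma$-fat shattered* if there are numbers $s_i$ such that every $v\in\{\pm1\}^d$ has an $h_v\in\mathcal H$ with $v_i(h_v(x_i)-s_i)\ge\gamma$ for all $i$. In the *sequential* version, $x_i$ and $s_i$ may depend on $v_{<i}$. The corresponding dimension is the largest such $d$. We call it *finite* if it is finite for every $\gamma>0$.

**Lemma 1 (Additive Channels).** *Every $\mathrm{Add}_\nu$ is regular. If $\mathbb E|\xi|\le1$, the bound $B$ can be chosen to depend only on $\eta$.*

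*Proof.* Choose $t\in(0,1/2]$ with $t^2/6\le\eta$ such that $\mathbb Ee^{it\xi}=re^{i\phi}$ has $r\ge1/2$. The last condition holds for small $t$, and for all $t\le1/2$ if $\mathbb E|\xi|\le1$. Then $g(z)=\sin(tz-\phi)/(tr)$ is bounded by $2/t$. Its mean is $\sin(ty)/t$, which is within $t^2/6$ of $y$. ∎

**Lemma 2 (Selection).** *Let $K$ have a $(B,\eta)$-estimator $g$, and let $\mathcal G\subseteq[0,1]^{\mathcal X}$ be finite. For any target $h$, from $O(B^4\eta^{-2}\log(2|\mathcal G|/\eta))$ examples one can choose $\hat f\in\mathcal G$ with*
$$\mathbb E\|\hat f-h\|_{\mathcal D}^2\le\min_{f\in\mathcal G}\|f-h\|_{\mathcal D}^2+8\eta .$$

*Proof.* Minimize the empirical mean of $(f(x)-g(z))^2\in[0,4B^2]$. Put $\psi(y)=\int g\,dK_y$. Up to a term independent of $f$, the true mean is $\|f-\psi\circ h\|_{\mathcal D}^2$, which is within $3\eta$ of $\|f-h\|^2_{\mathcal D}$. By Hoeffding's inequality, all empirical means are accurate to $\eta/2$ with probability at least $1-\eta$. ∎

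Call $(\mathcal H,L)$ *dominated* if all the measures $L_{h(x)}$ are absolutely continuous with respect to one probability measure. This holds if $\mathcal H$ is countable. It holds for every $\mathcal H$ if $L$ has countably many outputs or has Lebesgue densities.

**Lemma 3 (Minimax).** *If $(\mathcal H,L)$ is dominated, then $\mathcal R_L(\mathcal H;n)$ is the supremum of the Bayes risks of finitely supported priors on pairs $(h,\mathcal D)$.*

*Proof.* Since $\mathcal X$ is countable, one probability measure $\rho$ dominates all laws of $(S,x)$. Learners form a convex, weakly compact subset of $L^2(\rho)$. For each $(h,\mathcal D)$ the risk is convex and norm continuous on this set, hence weakly lower semicontinuous. The risk is affine in the prior. These are the hypotheses of Fan's minimax theorem [Fan53]. ∎

## B Transfer Between Channels

**Theorem 1 (Transfer).** *Let $K$ be any channel, let $L$ have a $(B,\eta)$-estimator $g$, and let $(\mathcal H,L)$ be dominated. For all $m,N\ge1$,*
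$$\mathcal R_L(\mathcal H;2N)\le\mathcal R_K(\mathcal H;m)+5\eta+e^{-m/4}+56B\sqrt{\frac{m\,\Lambda_{K,L}(N)}{N}} .$$

*Proof.* Write $\Lambda=\Lambda_{K,L}(N)$ and $n=\lceil2m\Lambda\rceil\le3m\Lambda$. If $B\sqrt{n/N}>1/16$, the right side exceeds 1. Otherwise $n\le N$, and the number $\theta>0$ defined by $\theta^2=\sqrt{n/N}/B$ satisfies $\theta B\le1/4$. By Lemma 3, it suffices to bound the Bayes risk of a finitely supported prior.

Draw $(h,\mathcal D)$ from the prior. Draw $\mathbf x=(x_1,\dots,x_n,x'_1,\dots,x'_N)$ independently from $\mathcal D$. Given these, generate the following independently.

- For $i\le n$, let $Z_i\sim L_{h(x_i)}$.
- For $i\le n$, let $\tilde Z_i\sim K_{h(x_i)}$ with probability $1/\Lambda$, and let $\tilde Z_i$ be an erasure symbol otherwise.
- For $j\le N$, draw $Z'_j\sim L_{h(x'_j)}$ and then a sign $U_j\in\{\pm1\}$ with mean $\theta g(Z'_j)$.

Put $U=(U_1,\dots,U_N)$ and $\psi_j=\int g\,dL_{h(x'_j)}$. Given $(h,\mathbf x)$, the sign $U_j$ has mean $\theta\psi_j$. Also $|\psi_j-h(x_j')|\le\eta$, so $|\psi_j|\le2$.

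**Step 1: exchanging the channels.** Let $W_i=(\mathbf x,\tilde Z_{<i},Z_{>i})$. Conditionally on a value of $W_i$, the pair $(U,h(x_i))$ is a simple $N$-bit source, and $Z_i,\tilde Z_i$ are generated from $h(x_i)$ alone. Erasure divides mutual information by $\Lambda$, so Definition 4 gives
$$I(U;\tilde Z_i\mid W_i)\le1+I(U;Z_i\mid W_i).$$
Equivalently, $H(U\mid\mathbf x,\tilde Z_{<i},Z_{\ge i})\le H(U\mid\mathbf x,\tilde Z_{\le i},Z_{>i})+1$. Summing over $i$,
$$H(U\mid\mathbf x,Z)\le H(U\mid\mathbf x,\tilde Z)+n.\tag{1}$$

**Step 2: using the learner for $K$.** Take an $m$-sample learner through $K$ with worst-case risk $R\le1$. Let $f$ be its output on the first $m$ unerased examples, and let $f=0$ if there are fewer. Since $n/\Lambda\ge2m$, Chernoff's bound shows that the latter has probability at most $e^{-m/4}$. Therefore
$$\mathbb E(\psi_j-f(x'_j))^2\le R+e^{-m/4}+3\eta\le5.\tag{2}$$

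**Step 3: from entropy to risk.** Let $d(a,b)$ be the relative entropy between signs with means $a$ and $b$. Its second derivative in $a$ is $1/((1-a^2)\ln2)$. So for $|a|,|b|\le2\theta$,
$$(a-b)^2\le(2\ln2)\,d(a,b)\le(1+6\theta^2)(a-b)^2.\tag{3}$$
Let $H_0=\sum_jH(U_j\mid h,\mathbf x)$ and $q_j=\mathbb E[\psi_j\mid\mathbf x,Z,U_{<j}]$. The chain rule gives
$$H(U\mid\mathbf x,Z)=H_0+\sum_j\mathbb E\,d(\theta\psi_j,\theta q_j).$$
Entropy is subadditive and is at most cross-entropy, so
$$H(U\mid\mathbf x,\tilde Z)\le H_0+\sum_j\mathbb E\,d(\theta\psi_j,\theta f(x'_j)).$$
Combining these with (1)–(3), some index $j$ satisfies
$$\mathbb E(\psi_j-q_j)^2\le R+e^{-m/4}+3\eta+30\theta^2+\frac{2n}{\theta^2N}\le R+e^{-m/4}+3\eta+32B\sqrt{n/N}.$$

The value $q_j$, clipped to $[0,1]$, is a randomized prediction at $x'_j$. It is computed from $x'_j$ and the other $n+N-1\le2N$ examples, all seen through $L$. Its squared distance from $h(x'_j)$ is at most $(q_j-\psi_j)^2+2\eta$. Use $n\le3m\Lambda$ and $32\sqrt3<56$, and take the infimum over $R$. ∎

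## C Optimality of the Exchange Rate

**Theorem 2 (Main Result).** *Let $K$ and $L$ be regular channels.*

*(a) Fix $0<\varepsilon<\varepsilon'\le1/200$. For all $N\ge1$,*
$$\min\big\{\mathcal M_K(\mathcal H;\varepsilon):\ \mathcal H\text{ countable},\ \mathcal M_L(\mathcal H;\varepsilon')>2N\big\}=\Theta\!\left(\frac N{\Lambda_{K,L}(N)}\right).$$
*The upper estimate is attained by a finite class. The constants depend only on $\varepsilon,\varepsilon'$ and on the bounds $B$ of an estimator for $K$ with bias $\varepsilon/14$ and one for $L$ with bias $(\varepsilon'-\varepsilon)/15$.*

*(b) The following are equivalent.*

1. *Every countable class learnable through $K$ is learnable through $L$.*
2. *$\lim_n\mathcal R_L(\mathcal H;n)\le\lim_n\mathcal R_K(\mathcal H;n)$ whenever $(\mathcal H,L)$ is dominated.*
3. *$\Lambda_{K,L}(N)=o(N)$.*

### C.1 Decodable Classes

**Definition 5 (Decodable Class).** A class is *$(m,\eta)$-decodable through $K$* if there are functions $f_0,f_1:\mathcal X\to[0,1]$ and, for each $m$-element set $\Gamma\subseteq\mathcal X$, a Borel rule mapping $z\in\mathcal Z^\Gamma$ to a list of at most $m$ functions, with the following property. Every $h$ in the class has a set $X_h$ of *active* points such that:

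- $h=f_0$ outside $X_h$, and $|h-f_1|\le\eta$ on $X_h$;
- if $\Gamma\subseteq X_h$ and the $z_x\sim K_{h(x)}$ are independent, then with probability at least $1/2$ the list contains an $f$ with $\|f-h\|_\infty\le\eta$.

**Lemma 4 (Learning Decodable Classes).** *Let $K$ have a $(B,\eta)$-estimator. Let $\mathcal H$ be the union of an $(m,\eta)$-decodable class and a possibly empty set of functions with a finite uniform $\eta$-net $\mathcal F$. Then*
$$\mathcal M_K(\mathcal H;14\eta)=O_{B,\eta}\big(m+\log(1+|\mathcal F|)\big).$$

*Proof.* Draw $n=\lceil m/\eta\rceil$ examples and form two kinds of candidates. For each subset of the sample points, take the function equal to $f_1$ on it and to $f_0$ elsewhere. For each set of $m$ distinct sample points, take the list computed from their first observed outputs. This gives at most $(m+1)2^n$ candidates.

Let $h$ lie in the decodable part, and let $\Gamma^*$ be the set of distinct active sample points. If $|\Gamma^*|\ge m$, then with conditional probability at least $1/2$ some candidate is uniformly within $\eta$ of $h$. For the other case, we claim that
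$$\mathbb E\big[\mathbf 1\{|\Gamma^*|<m\}\,\mathcal D(X_h\setminus\Gamma^*)\big]\le\frac m{n+1}\le\eta .$$
Indeed, among $n+1$ points, call an index special if its point is active and occurs only once, while the other $n$ points contain fewer than $m$ distinct active points. At most $m$ indices are special. The left side is the probability that the last index is special, so the claim follows by symmetry.

By Markov's inequality, the event that $|\Gamma^*|<m$ and $\mathcal D(X_h\setminus\Gamma^*)>4\eta$ has probability at most $1/4$. The candidate of the first kind given by $\Gamma^*$ has risk at most $\eta^2+\mathcal D(X_h\setminus\Gamma^*)$. Combining the two cases, with probability at least $1/2-1/4$ some candidate has risk at most $5\eta$.

Repeat on $O(\log(2/\eta))$ independent samples, so that the failure probability is at most $\eta$. Add $\mathcal F$ to the candidates and apply Lemma 2 on a fresh sample. ∎

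### C.2 Making Every Label Informative

**Lemma 5 (Conditioning a Source).** *Let $r\ge1$ be an integer, and let $(U,Y)$ be an $N$-bit source with ratio $\lambda\ge192r$. There are a Borel set $E$ of pairs $(u,y)$ with positive probability, a Borel score $s(u,z)\in[0,N]$, and numbers $a,c$ with*
$$a\ge\lambda/4,\qquad c\ge1,\qquad a/c\ge\lambda/(48r),$$
*such that:*

1. *all labels occurring in $E$ lie in one dyadic interval $\Delta$ of length $2^{-r}$;*
2. *$\int s(u,z)\,K_y(dz)\ge a$ for every $(u,y)\in E$;*
3. *$\mathbb E[2^{s(U,z)}\mid E]\le2^c$ for every fixed $z$;*
4. *the source conditioned on $E$ satisfies $1+I(U;Z_L)\le c$.*

*Proof.* Write $I_K,I_L$ for the two mutual informations, so $I_K\ge191$. Let $p(u)=\Pr[U=u]$, and discard values with $p(u)=0$. Let $\rho_K(u,z)=\Pr[U=u\mid Z_K=z]/p(u)$, using a posterior defined for every $z$. Define $\rho_L$ in the same way. Put
$$s(u,z)=\min\{N,\log(1+\rho_K(u,z))\},\qquad\alpha(u,y)=\int s(u,z)\,K_y(dz).$$
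Then $\sum_up(u)2^{s(u,z)}\le2$ for every $z$.

Since $\rho_K\le1/p$, we have $s\ge\log\rho_K-(\log(1/p)-N)^+$. Also $\Pr[\log(1/p(U))>N+t]\le2^{-t}$. Integrating over $t$ gives
$$\mu:=\mathbb E\,\alpha(U,Y)\ge I_K-2\ge(1+I_K)/2.$$
Since $t\log(1/t)<1$ on $(0,1)$, the negative part of $\log\rho_L(U,Z_L)$ has mean less than 1. Hence $\mathbb E\log^+\rho_L(U,Z_L)\le I_L+1$.

Define a level $V$ by $V=0$ if $\alpha<\mu/2$, and $V=j\ge1$ if $2^{j-1}\le2\alpha/\mu<2^j$. Then $V\le2\alpha/\mu$, so $\mathbb EV\le2$. Comparing with the distribution $(2^{-j-1})_{j\ge0}$ gives $H(V)\le\mathbb E[V+1]\le3$.

Partition the pairs $(u,y)$ by their level and by the dyadic interval of $y$. This partition has entropy at most $3+r$. For a cell $E$ with probability $q_E>0$ and level $j$, define
$$a_E=2^{j-2}\mu\,\mathbf 1\{j\ge1\},\qquad c_E=1+\log(1/q_E)+\mathbb E[\log^+\rho_L(U,Z_L)\mid E].$$
On cells of positive level, $\alpha/2\le a_E\le\alpha$. Level zero contributes at most $\mu/2$ to $\mathbb E\alpha$. Therefore
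$$\sum_Eq_Ea_E\ge\frac\mu4\ge\frac{1+I_K}8,\qquad\sum_Eq_Ec_E\le5+r+I_L\le6r(1+I_L).$$
So some cell has $a_E/c_E\ge\lambda/(48r)$. Take this cell, with $a=a_E$ and $c=c_E$. Its level is positive, so $a\ge\mu/2\ge\lambda/4$.

Properties 1 and 2 hold by construction. Property 3 holds because $2/q_E\le2^c$. For property 4, the law of $Z_L$ given $U=u$ and $E$ has density at most $\rho_L(u,z)/\Pr[E\mid U=u]$ with respect to the unconditioned law of $Z_L$. Mutual information is at most the average divergence to any fixed law. So the information of the conditioned source is at most
$$\mathbb E[\log^+\rho_L(U,Z_L)\mid E]+\mathbb E\Big[\log\frac1{\Pr[E\mid U]}\,\Big|\,E\Big].$$
Since $\mathbb E[1/\Pr[E\mid U]\mid E]\le1/q_E$, Jensen's inequality bounds the last term by $\log(1/q_E)$. ∎

### C.3 From Sources to Classes

**Lemma 6 (Hard Class).** *Let $r\ge1$ be an integer, let an $N$-bit source have ratio $\lambda$, and put $m=\lceil64N/\lambda\rceil$. There is a class $\mathcal H$ on a finite domain that is $(m,2^{-r})$-decodable through $K$ and satisfies*
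$$\mathcal R_L(\mathcal H;n)>1/200\qquad\text{for all }n\le N/(24r).$$
*If the source is simple, then $\mathcal H$ is finite.*

*Proof.* If $\lambda<192r$, take $\mathcal H=\{0,1\}^{[m]}$, with $f_0=0$, $f_1=1$ and the list $\{f_1\}$. Here $n\le m/8$. A uniform target and the uniform distribution give risk at least $\frac78\cdot\frac14$.

Otherwise apply Lemma 5, and replace the source by its conditioning on $E$. We have $a\ge4c$, $ma\ge16N$ and $N\ge191$. Put
$$k=\lfloor ma/8\rfloor\ge382,\qquad\mathcal X=[k]\times[k^2].$$
Choose $b_0\in\{0,1\}$ at distance at least $1/2$ from $\Delta$, and choose $b_1\in\Delta$. Let $f_0\equiv b_0$ and $f_1\equiv b_1$.

**The random construction.** Draw a codebook $\mathcal C=(u_{w,x})$, indexed by $w\in\{0,1\}^k$ and $x\in\mathcal X$, whose entries are independent copies of $U$. Draw a word $w$ uniformly. Independently for each $x$, draw $y_x$ from the law of $Y$ given $U=u_{w,x}$. Define
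$$h_{w,y}(i,j)=\begin{cases}y_{(i,j)}&\text{if }w_i=1,\\ b_0&\text{if }w_i=0.\end{cases}$$
The active points are those with $w_i=1$. The function $F_w(i,j)=b_{w_i}$ is uniformly within $2^{-r}$ of $h_{w,y}$.

**Decoding through $K$.** Given an $m$-element set $\Gamma$ and outputs $z$, say that a word $w'$ *passes* if
$$\sum_{x\in\Gamma}s(u_{w',x},z_x)\ge ma/2 .$$
The list consists of the functions $F_{w'}$ for the passing words, truncated to the first $m$ in a fixed order. Call $(w,y)$ *good* for $\mathcal C$ if both of the following hold.

- $(u_{w,x},y_x)\in E$ for all $x$. This holds almost surely.
- For every $\Gamma$, the probability over independent $z_x\sim K_{y_x}$ that at least $m$ words other than $w$ pass is at most $1/4$.

For a good pair, the score of $w$ is a sum of independent variables in $[0,N]$ with total mean $M\ge ma$. Its variance is at most $NM$. By Chebyshev's inequality, $w$ fails to pass with probability at most $4N/M\le1/4$. So $F_w$ is listed with probability at least $1/2$. Hence $\mathcal H_{\mathcal C}=\{h_{w,y}:(w,y)\text{ good}\}$ is $(m,2^{-r})$-decodable.

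**Most pairs are good.** Fix $\Gamma$, and condition on $w$, its row of the codebook, $y$ and $z$. The other rows are still independent. By property 3 and Markov's inequality, each of them passes with probability at most
$$2^{mc-ma/2}\le2^{-ma/4}\le2^{-2k}.$$
So at least $m$ of them pass with probability at most $2^{km}2^{-2km}=2^{-km}$. Markov's inequality and a union bound over $\Gamma$ give
$$\Pr[(w,y)\text{ is not good}]\le4(k^32^{-k})^m<0.001.\tag{4}$$

**Hardness through $L$.** Let $\mathcal D$ be uniform, and reveal $\mathcal C$ to the learner. We have
$$\frac k{2c}\ge\frac{ma}{32c}\ge\frac N{24r}\ge n.$$
The sample points are therefore distinct with probability at least $1-n^2/(2k^3)\ge1-1/(8k)$. Condition on distinct sample points.

The outputs $Z_1,\dots,Z_n$ are then independent given $(w,\mathcal C)$. The law of the output at $x=(i,j)$ depends on $(w,\mathcal C)$ only through $w_i$ and $u_{w,x}$. These two are independent, and $u_{w,x}$ is distributed as $U$. By property 4,
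$$I(w;Z_1,\dots,Z_n\mid\mathcal C)\le\sum_tI(w,\mathcal C;Z_t)\le n\big(1+I(U;Z_L)\big)\le k/2 .$$
So at a uniform test point $(i,j)$, the bit $w_i$ has conditional entropy at least $1/2$. A prediction with error less than $1/4$ identifies this bit. By Fano's inequality, the Bayes risk, averaged over $\mathcal C$, is at least $(1-\frac1{8k})\cdot\frac{0.11}{16}>0.0068$.

Together with (4), this gives a codebook whose Bayes risk exceeds $\Pr[\text{not good}\mid\mathcal C]$ by more than $1/200$. Losses are at most 1, so $\mathcal H_{\mathcal C}$ has minimax risk more than $1/200$. ∎

**Lemma 7 (Separating Class).** *Let $K$ be regular and $\beta>0$. Suppose that for infinitely many $N$ some $N$-bit source has ratio at least $\beta N$. Then some class is learnable through $K$ and not through $L$. It is countable if the sources are simple.*

*Proof.* For each $j$, apply Lemma 6 with $r=j$ and such an $N\ge24j^2$. This gives a class $\mathcal H_j$ that is $(m_j,2^{-j})$-decodable, with $m_j\le\lceil64/\beta\rceil$ and $\mathcal R_L(\mathcal H_j;j)>1/200$. Keep infinitely many $j$ with a common value $m_j=m$.

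Take the disjoint union of the domains, and define $f_0,f_1$ block by block. Extend each hypothesis and each listed function by $f_0$ outside its block. The union $\mathcal H$ of the extended classes is not learnable through $L$.

For any $\eta$, the blocks with $2^{-j}\le\eta$ together form an $(m,\eta)$-decodable class. The remaining finitely many blocks have finite domains, so they have a finite uniform $\eta$-net. By Lemma 4, $\mathcal H$ is learnable through $K$. ∎

### C.4 Putting It Together

*Proof of Theorem 2.* Write $\Lambda=\Lambda_{K,L}(N)$.

(a) For the lower estimate, let $\mathcal M_L(\mathcal H;\varepsilon')>2N$ and $\mathcal M_K(\mathcal H;\varepsilon)<\infty$. Put $\delta=(\varepsilon'-\varepsilon)/3$, $\eta=\delta/5$ and $m=\lceil4\ln(1/\delta)\rceil\,\mathcal M_K(\mathcal H;\varepsilon)$. Theorem 1 gives
$$\varepsilon'<\varepsilon+2\delta+56B\sqrt{m\Lambda/N}.$$
Hence $m>(\delta/(56B))^2N/\Lambda$.

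For the upper estimate, put $\eta=\varepsilon/14$ and $r=\lceil\log(1/\eta)\rceil$. Take a simple $N$-bit source with ratio at least $\Lambda/2$, and regard it as a $48rN$-bit source. Lemma 6 gives a finite class with $\mathcal R_L(\mathcal H;2N)>1/200$. This class is $(m,\eta)$-decodable with $m=O(rN/\Lambda)$, where we use $\Lambda\le2N$. Lemma 4 gives $\mathcal M_K(\mathcal H;\varepsilon)=O(m)$.

(b) For $3\Rightarrow2$, let $N\to\infty$ in Theorem 1, and then let $m\to\infty$ and $\eta\to0$. The implication $2\Rightarrow1$ is immediate. Lemma 7 gives $1\Rightarrow3$. ∎

## D Dimensions and Additive Noise

### D.1 When the Fat-Shattering Dimension Characterizes Learnability

**Theorem 3.** *Let $K$ be regular. Every class of finite fat-shattering dimension is learnable through $K$. The converse holds for all classes if and only if $C_K(N)=o(N)$.*

*Proof.* Finite fat-shattering dimension implies uniform convergence of the squared loss [ABCH97]. So for each $\eta$ there is an $n$ with the following property for all $h\in\mathcal H$ and $\mathcal D$. With probability at least $1-\eta$, every $f\in\mathcal H$ that is within $\eta$ of $h$ on $n$ random points has $\|f-h\|^2_{\mathcal D}\le2\eta$. Draw these points and partition $[0,1]^n$ into cubes of side at most $\eta$. Choose one hypothesis from each occupied cube, and apply Lemma 2. This proves the first claim.

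Next, suppose that $d$ points are $\gamma$-fat shattered. Take the uniform distribution on them and a uniform sign pattern. Through $\mathrm{Ber}$, a sample of size at most $d/2$ gives at most $d/2$ bits about the pattern. By Fano's inequality, the risk is at least $0.11\gamma^2$. So learnability through $\mathrm{Ber}$ is equivalent to finite fat-shattering dimension, as is known from [KS94, ABCH97].

Finally, $(1+C_K)/2\le\Lambda_{K,\mathrm{Ber}}\le1+C_K$, and $(\mathcal H,\mathrm{Ber})$ is always dominated. Apply Theorem 2(b). ∎

### D.2 The Trichotomy

**Lemma 8.** *For $K=\mathrm{Add}_\nu$, we have $C_K(N)=o(N)$ if and only if $\nu$ is absolutely continuous.*

*Proof.* If $\nu$ is absolutely continuous, then $\nu=(1-\delta)\nu_0+\delta\nu_1$ with $\delta$ arbitrarily small, where $\nu_0$ has a bounded density and bounded support. The translates of $\nu_0$ by $y\in[0,1]$ have divergence at most some $C_0<\infty$ from one uniform distribution. Revealing which component was used gives $C_K(N)\le C_0+\delta N$.

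Otherwise there is a Lebesgue-null Borel set $F$ with $\nu(F)=\alpha>0$. By Fubini's theorem, $\nu(F+t)=0$ for almost every $t$. So we can choose $y_1,\dots,y_{2^N}\in[0,1]$ with $\nu(F+y_j-y_i)=0$ for all $i\ne j$. On input $y_i$, the output lies in $F+y_i$ with probability $\alpha$, and almost surely lies in no other $F+y_j$. A uniform index therefore has mutual information at least $\alpha N$ with the output. ∎

**Lemma 9.** *Let $\nu$ have no atoms, $K=\mathrm{Id}$ and $L=\mathrm{Add}_\nu$. For every $N$, some $N$-bit source has ratio at least $N/2$.*

*Proof.* Let $Y$ be uniform on $[0,1]$, and let $Z=Y+\xi$. Given $Z=z$, the law of $\xi$ is the normalized restriction of $\nu$ to $[z-1,z]$, which has no atoms. So a conditionally independent copy $Y'$ of $Y$ given $Z$ differs from $Y$ almost surely.

Partition $[0,1]$ into intervals so short that $Y$ and $Y'$ share an interval with probability at most $2^{-N}$. Color the intervals uniformly at random with $2^N$ colors. Some coloring $\chi$ then has $\Pr[\chi(Y)=\chi(Y')]\le2^{1-N}$. Put $U=\chi(Y)$. By Jensen's inequality,
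$$H(U\mid Z)\ge-\log\Pr[\chi(Y)=\chi(Y')]\ge N-1.$$
Thus $I(U;Y)=H(U)\ge N-1$ and $I(U;Z)\le1$. ∎

This source is not simple, so the class it produces may be uncountable.

**Theorem 4 (Trichotomy).** *Let $\nu$ be any probability measure on $\mathbb R$. For every class,*
$$\text{finite fat-shattering dimension}\ \Longrightarrow\ \text{learnable through }\mathrm{Add}_\nu\ \Longrightarrow\ \text{learnable through }\mathrm{Id}.$$
*The first implication reverses for all classes if and only if $\nu$ is absolutely continuous. The second reverses for all classes if and only if $\nu$ has an atom.*

*Proof.* The claims about the first implication follow from Theorem 3 and Lemmas 1 and 8. The second implication holds because a learner can add the noise itself. If $\nu$ has no atom, Lemmas 7 and 9 show that it does not reverse.

Suppose that $\nu(\{\xi_0\})=\alpha>0$. Take a noiseless learner with risk at most $\eta$ from $n$ examples. Run it on $\lceil\alpha^{-n}\ln(1/\eta)\rceil$ independent batches, using the labels $z_i-\xi_0$ clipped to $[0,1]$. With probability at least $1-\eta$, some batch has all its noise values equal to $\xi_0$. The first such batch is a true noiseless sample. Selecting among the outputs by Lemma 2 gives risk at most $10\eta$. ∎

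**Theorem 5 (Intermediate Noise Laws).** *There are noise laws $\nu_J$, indexed by the infinite sets $J$ of positive integers, with the following property. Every countable class learnable with noise $\nu_{J'}$ is learnable with noise $\nu_J$ if and only if $J\setminus J'$ is finite. In particular, continuum many noise laws have pairwise incomparable families of learnable classes.*

*Proof.* Let the $V_j$ be independent and uniform on $\{0,\dots,2^j-1\}$. Let $\nu_J$ be the law of $\xi_J=\sum_{j\in J}2^{-2j^2}V_j$. The summands occupy disjoint blocks of binary digits, separated by zeros. So $\nu_J$ is singular and has no atoms.

If $J\setminus J'$ is finite, then every source satisfies
$$I(U;Y+\xi_{J'})\le I(U;Y+\xi_{J\cap J'})\le I(U;Y+\xi_J)+\sum_{j\in J\setminus J'}j .$$
So the exchange rate is bounded.

Now let $j\in J\setminus J'$. Take $U$ uniform on $\{0,\dots,2^j-1\}$ and $Y=2^{-2j^2}U$. Then $Y+\xi_{J'}$ determines $U$, while
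$$I(U;Y+\xi_J)\le H(U+V_j)-H(V_j)\le1.$$
So the exchange rate at $N=j$ is at least $j/2$. Theorem 2(b) gives the equivalence. For the last claim, take continuum many infinite sets with pairwise finite intersections. ∎

### D.3 Noise Is Equivalent to Rounding

Let $\xi$ have a density bounded by 1, with $\mathbb E|\xi|\le1$. For $0<\sigma\le1$, let the channel $G_\sigma$ output $y+\sigma\xi$, and let $Q_\sigma$ output $\sigma\lfloor y/\sigma\rfloor$.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for every class $\mathcal H$ and every $\sigma\le\varepsilon/10$,*
$$\mathcal M_{G_\sigma}(\mathcal H;2\varepsilon)\le C_\varepsilon\,\mathcal M_{\mathrm{Id}}(\mathcal H_\sigma;\varepsilon),\qquad\mathcal M_{\mathrm{Id}}(\mathcal H_\sigma;2\varepsilon)\le C_\varepsilon\,\mathcal M_{G_\sigma}(\mathcal H;\varepsilon).$$
*Moreover, for $\sigma\le\tau\le1$, with absolute constants,*
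$$\Lambda_{G_\sigma,G_\tau}(N)=\Theta\big(1+\min\{N,\log(\tau/\sigma)\}\big).$$

*Proof.* Let $Z$ and $Q$ be the outputs of $G_\sigma$ and $Q_\sigma$ on a source. The integer $\lfloor Z/\sigma\rfloor-Q/\sigma$ has mean absolute value at most 2. Comparing with the distribution $(2^{-|j|}/3)_{j\in\mathbb Z}$ shows that its entropy is less than 4. Hence $I(U;Q)\le I(U;Z)+4$.

Conversely, given $Y$, the variable $(Z-Q)/\sigma$ equals $t+\xi$ for some $t\in[0,1)$. Its divergence from the density $e^{-|v|}/2$ is at most $1+2\log e<4$. Hence
$$I(U;Z)\le I(U;Q)+I(Y;Z\mid Q)\le I(U;Q)+4 .$$
So both exchange rates between $G_\sigma$ and $Q_\sigma$ are at most 5.

Every class is dominated for both channels. The channel $Q_\sigma$ has a $(1,\sigma)$-estimator, and Lemma 1 gives estimators for $G_\sigma$ with bounds independent of $\sigma$. The risks $\mathcal R_{Q_\sigma}(\mathcal H;n)$ and $\mathcal R_{\mathrm{Id}}(\mathcal H_\sigma;n)$ differ by at most $2\sigma$, because the data are the same and the targets are within $\sigma$.

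Apply Theorem 1 in each direction, with $\eta=\varepsilon/10$. Let $m$ be $\lceil4\ln(10/\varepsilon)\rceil$ times the sample complexity on the right side of the claim, and let $N$ be a large enough multiple of $m$. The additional risk is at most $2\sigma+5\eta+\varepsilon/10+\varepsilon/10<\varepsilon$.

For the last claim, submultiplicativity of $\Lambda$ lets us replace $(G_\sigma,G_\tau)$ by $(Q_\sigma,Q_\tau)$. The output of $Q_\tau$ leaves at most $\tau/\sigma+2$ possibilities for that of $Q_\sigma$. Together with $\Lambda\le N+1$, this gives the upper bound. For the lower bound, let $U=Y$ be uniform on $\min\{2^N,\lfloor\tau/\sigma\rfloor\}$ multiples of $\sigma$ in $[0,\tau)$. ∎

## E Online Regression Through a Channel

**Theorem 7 (Online Trichotomy).** *Theorem 4 holds with online learnability in place of learnability and the sequential fat-shattering dimension in place of the fat-shattering dimension.*

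An *expert* is an online prediction rule. Its loss is $\sum_t(e_t-h(x_t))^2$, where $e_t$ is its prediction in round $t$.

**Lemma 10 (Aggregation).** *Let $K$ be regular. Suppose that for every $\eta$ there are polynomially many (in $T$) experts whose minimum loss has expectation at most $2\eta T+o(T)$, uniformly over targets in $\mathcal H$ and sequences. Then $\mathcal H$ is online learnable through $K$.*

*Proof.* Let $g$ be a $(B,\eta)$-estimator. Run exponential weights on the bounded convex losses $v\mapsto(v-g(z_t))^2$, and predict the weighted mean. The regret is $o(T)$.

Write $\psi_t=\int g\,dK_{h(x_t)}$ and $\zeta_t=g(z_t)-\psi_t$. Expanding the squares gives, for every expert,
$$\sum_t(\hat y_t-\psi_t)^2\le\sum_t(e_t-\psi_t)^2+2\sum_t(\hat y_t-e_t)\zeta_t+o(T).$$
The sum involving $\zeta_t$ is a martingale with bounded increments. By Azuma's inequality, its maximum over the experts has expectation $o(T)$. Replacing $\psi_t$ by $h(x_t)$ on both sides costs at most $6\eta T$. So the expected loss is at most $8\eta T+o(T)$, and $\eta$ is arbitrary. ∎

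**Lemma 11.** *The class of Lemma 7 is online learnable through $K$ and not through $L$.*

*Proof.* An online learner gives a PAC learner by using its predictor from a uniformly random round. This proves the second claim.

For the first, fix $\eta<1$ and put $d=m\lceil\log(1/\eta)\rceil$. Use the functions in the finite net as experts. For each set $W$ of at most $d$ rounds, add an expert that predicts $f_1(x_t)$ if $x_t=x_s$ for some $s\in W$ with $s\le t$, and predicts $f_0(x_t)$ otherwise. When $|W|=d$, also add variants that switch, after the last round of $W$, to a specified entry of the list computed from a specified $m$-element subset of $W$. If that entry is undefined, they switch to $f_0$. There are polynomially many experts.

For a target in the decodable part, consider the rounds in which a new active point appears. If there are fewer than $d$, the expert for this set of rounds is always accurate to within $\eta$. Otherwise, split the first $d$ into groups of $m$. With probability at least $1-\eta$, one of their lists contains a function uniformly within $\eta$ of the target. The corresponding variant is then always accurate to within $\eta$. Apply Lemma 10. ∎

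*Proof of Theorem 7.* Suppose the sequential fat-shattering dimension is finite. By [RST10], for each $\eta$ there are polynomially many experts, depending only on the instances, such that for every target and sequence one of them is always accurate to within $\eta$. Lemma 10 gives the first implication. The second again follows by adding noise.

If $\nu$ is not absolutely continuous, apply Lemmas 8 and 11 with $(K,L)=(\mathrm{Add}_\nu,\mathrm{Ber})$. The resulting class is online learnable through $\mathrm{Add}_\nu$. It is not PAC learnable through $\mathrm{Ber}$, so its fat-shattering dimension is infinite, and hence so is its sequential dimension. If $\nu$ has no atom, Lemmas 9 and 11 show that the second implication does not reverse. It remains to prove the two reversals.

**Noise with an atom.** Let $\nu(\{\xi_0\})=\alpha>0$, and let $\mathcal H$ be online learnable without noise. For some horizon $d$, a deterministic learner has loss less than $\eta^2d$ on all realizable sequences. For each set $W$ of fewer than $d$ rounds, define an expert that runs this learner but updates only in the rounds of $W$, using the clipped labels $z_t-\xi_0$.

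Build a set $W$ greedily: add round $t$ when the current expert errs by more than $\eta$ and the noise equals $\xi_0$. Fewer than $d$ rounds are added, since otherwise they would form a realizable sequence with loss more than $\eta^2d$. Each round with such an error is added with conditional probability $\alpha$. So the resulting expert has expected loss at most $\eta^2T+d/\alpha$, and Lemma 10 applies.

**Absolutely continuous noise.** Let $K=\mathrm{Add}_\nu$, and suppose that the sequential dimension is infinite at scale $\gamma$. Fix $T$. By Lemma 8, there is an integer $b$ with $T\,C_K(Tb)/b\le1/2$. Take a shattered tree of depth $Tb$, a uniform path $v$, and the target $h_v$. Independently for each $t\le T$, choose a level $\ell_t$ uniformly from the $t$-th block of $b$ levels. In round $t$, present the node of the path at level $\ell_t$.

Condition on $\ell_{<t}$. The outputs $z_{<t}$ are independent given $v$, and each comes from a simple $Tb$-bit source. Therefore
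$$\sum_\ell I(v_\ell;z_{<t}\mid v_{<\ell})=I(v;z_{<t})\le T\,C_K(Tb).$$
The level $\ell_t$ is independent of $(v,z_{<t})$. Averaging over it gives $H(v_{\ell_t}\mid\ell_{\le t},v_{<\ell_t},z_{<t})\ge1/2$.

These conditioning variables determine both the learner's prediction and the threshold at the current node. By Fano's inequality, the prediction is at least $\gamma$ away from the label with probability more than $0.11$. The expected cumulative loss is thus at least $0.11\gamma^2T$, so $\mathcal H$ is not online learnable through $K$. ∎
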